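# Minimax and adaptive regression when the design and the errors are independent time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression on a stationary design in $[0,1]$ whose density is bounded above and away from zero and whose $\beta$-mixing coefficients are $O(k^{-b})$. The errors are independent of the design, and their expected periodogram gives mass $O(|\Omega|^\alpha)$ to every frequency set $\Omega$. The case $\alpha=0$ allows arbitrary errors of bounded mean square. For $s\in W_2^m[0,1]$, $m$ a positive integer, the minimax squared $L^2$ error for $s-\int s$, in probability, is $n^{-2m\delta}$, where
$$\delta=\min\Big\{\frac1{2m+1},\ \frac b{1-\alpha+2mb},\ \frac b{1+b}\Big\}.$$
This holds up to constants when only one term attains the minimum, and up to a power of $\log n$ otherwise. One estimator, which uses none of the parameters, is within a power of $\log n$ of this rate in all cases. If $b>1$, it attains $n^{-2m/(2m+1)}$ with no extra factor, for arbitrary errors of bounded mean square. When the second term is the unique minimum and $\alpha$ is known, adaptation to $m$ is possible at the cost of any divergent factor, but not of a bounded one.

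## 1 Introduction

A basic problem in non-parametric statistics is to recover a function $s$ from observations
$$Y_t=s(X_t)+W_t,\qquad t=1,\dots,n, \tag{1}$$
where the errors $W_t$ are independent of the design $(X_t)$. For independent data and $s$ in the Sobolev space $W_2^m[0,1]$, the optimal squared $L^2$ error is $n^{-2m/(2m+1)}$ (Stone [17]). For time series, one would like to know how much dependence this rate tolerates, what replaces it beyond that point, and whether the optimal rate can be reached when the dependence is unknown.

Under sufficiently fast mixing, adaptive estimators were obtained by Baraud, Comte and Viennet [2] and by Asin and Johannes [1]. Huang [11] constructed a spline estimator whose penalty contains no unknown parameter. Under geometric mixing and exponential moments, its risk is $O(a_n(\log n)^{1+\gamma_0}n^{-2m/(2m+1)})$, where $a_n\to\infty$ and $\gamma_0>0$ are arbitrary. Deb and Mukherjee [7] gave upper bounds for empirical risk minimization under non-summable mixing.

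When the design is i.i.d., long memory in the errors essentially affects only the estimation of a constant; see Yang [19] and Kulik and Raimondo [13]. Less is known when both series are strongly dependent. Kulik and Lorek [12] studied kernel estimators for Gaussian long-memory designs and linear errors. Caron Parte, Dedecker and Michel [6] treated general designs and Gaussian errors with covariances $O(k^{-\alpha})$. For Hölder smoothness $m$ they obtained the rate $n^{-2m\alpha/(2m+\alpha)}$ in the empirical norm, with a penalty depending on $\alpha$. They also conjectured that a better penalty is available under a joint condition on the two series. For parametric models, Robinson and Hidalgo [16] showed that weighting in the frequency domain can restore the rate $\sqrt n$.

The objective of this paper is to find the minimax rate as a function of the dependence in both series, and to determine the cost of adaptation. The main step is an uncertainty principle: apart from a controlled number of directions $s$, the sequence $s(X_t)$ cannot concentrate on a small set of frequencies, so the frequencies at which the errors are strong can be discarded. The minimax rate is given in Section 2 and adaptation is treated in Section 3. Proofs are in Section 5.

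## 2 Error Control for Minimax Linear Estimators

In this section, the assumptions and a family of linear estimators are introduced, and the minimax rate is stated.

Let $\|\cdot\|$ be the $L^2[0,1]$ norm and $\|s\|_m^2=\sum_{j=0}^m\|s^{(j)}\|^2$. Since arbitrary errors can hide an additive constant, the target is $P_0s=s-\int s$. The constant is treated in Remark 4. Frequencies lie in $\mathbb R/\mathbb Z$, and $|\Omega|$ denotes Lebesgue measure. For a sequence $z$, put $\hat z(\omega)=\sum_tz_te^{-2\pi it\omega}$. For $z\in\mathbb R^n$, the periodogram is $I_z=|\hat z|^2/n$.

**Assumption M1.** The sequence $(X_t)_{t\in\mathbb Z}$ is strictly stationary with values in $[0,1]$. There are constants $b,B>0$ and $c_0\in(0,1]$ such that, for each $k\ge1$, some random density $g_k$, measurable with respect to $(X_t)_{t\le0}$, satisfies $c_0\le g_k\le1/c_0$ and
$$E\,d_{TV}\big(\mathcal L(X_k\mid X_t,\,t\le0),\,g_k\big)\le Bk^{-b}.$$

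**Assumption M2.** The vector $W=(W_1,\dots,W_n)$ is independent of the design. There are $\alpha\in[0,1]$ and $\sigma>0$ such that $\int_\Omega EI_W\le\sigma^2|\Omega|^\alpha$ for every set $\Omega$ of positive measure.

**Remark 1.** M1 holds if the marginal density lies in $[c_0,1/c_0]$ and the $\beta$-mixing coefficients satisfy $\beta_k\le Bk^{-b}$. It also holds, for every $b$, for long-memory Gaussian designs, which need not be mixing (Section 5.7).

For $\alpha=0$, M2 says only that $n^{-1}\sum EW_t^2\le\sigma^2$. The errors may then be non-stationary, uncentered or deterministic. For centered stationary errors, M2 holds whenever the spectral measure of each $\Omega$ is at most $\sigma^2|\Omega|^\alpha$. A bounded spectral density gives $\alpha=1$, and fractional noise with covariances of order $k^{-\alpha}$ gives the exponent $\alpha$.

Let $\ell=\lfloor n/6\rfloor$ and $z^{[k]}=(z_{k+1},\dots,z_{k+\ell})$. For a linear map $V:\mathbb R^\ell\to L^2$, written $Vz=\sum_tz_tv_t$, define
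$$\mathcal N(V,f)=\int\Big\|\sum_tv_te^{-2\pi it\omega}\Big\|^2f(\omega)\,d\omega .$$
By Parseval's identity, for large $n$ and all $z\in\mathbb R^n$,
$$\frac1\ell\sum_{k=0}^{n-\ell}\|Vz^{[k]}\|^2\le7\,\mathcal N(V,I_z). \tag{2}$$

For $\tau\ge0$, let $\mathcal F_{\alpha,\tau}$ be the set of $f\ge0$ with $\int_\Omega f\le|\Omega|^\alpha+\tau$ for all $\Omega$. Given $x\in[0,1]^\ell$ and an orthogonal projection $P$ of $L^2$, consider the criterion
$$\mathcal R(V)=\sup_{\|s\|_m\le1}\|Vs(x)-Ps\|^2+\sup_{f\in\mathcal F_{\alpha,\tau}}\mathcal N(V,f).$$
This is a minimax linear criterion in the spirit of optimal recovery [8]. Let $\mathcal R^*=\inf_V\mathcal R(V)+n^{-2}$. Let $V(x;P,m,\alpha,\tau)$ be a measurably chosen map into the range of $P$ with $\mathcal R(V)\le\mathcal R^*$.

Draw $K$ uniformly from $\{0,\dots,\ell-1\}$, independently of the data, and set
$$\hat s_{m,\alpha}=V(X^{[K]};P_0,m,\alpha,0)\,Y^{[K]}.$$
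This estimator does not involve $b,B,c_0$ or $\sigma$. Finally, let
$$\delta=\min\Big\{\frac1{2m+1},\ \frac b{1-\alpha+2mb},\ \frac b{1+b}\Big\},\qquad \rho_n=n^{-2m\delta}. \tag{3}$$

**Theorem 1.** *Fix an integer $m\ge1$, a radius $R>0$, and the constants in M1 and M2.*

*(i) Uniformly over $\|s\|_m\le R$ and over all designs and errors satisfying M1 and M2,*
$$\|\hat s_{m,\alpha}-P_0s\|^2=O_P(\rho_n)$$
*if exactly one term attains the minimum in (3). Otherwise the bound is $O_P(\rho_n(\log n)^C)$ for a constant $C$.*

*(ii) There is $c>0$ with the following property. For all large $n$ and every estimator $\hat s$, possibly randomized,*
$$\Pr\big(\|\hat s-P_0s\|^2\ge c\rho_n\big)\ge c$$
*for some $\|s\|_m\le R$, some stationary design with uniform marginal and $\beta_k\le Bk^{-b}$, and some centered stationary Gaussian errors satisfying M2.*

The proof of Theorem 1 is given in Sections 5.1–5.4.

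**Remark 2.** The minimax exponent is that of independent data exactly when $\alpha+b\ge1$ and $b\ge1/(2m)$. The second term in (3) comes from an interval that the design crosses so slowly that the signal there resembles the noise. The third comes from an interval that the design never visits.

For arbitrary errors ($\alpha=0$), the rate is $n^{-2m/(2m+1)}$ if $b>1$ and $n^{-2mb/(1+2mb)}$ if $b<1$. In particular, the Gaussian designs of Section 5.7 admit the rate $n^{-2m/(2m+1)}$ under arbitrary errors of bounded mean square.

## 3 Application to Adaptive Estimation

In this section, the maps $V$ are combined into an estimator that uses no parameter of the model. Put $\lambda=\lceil\log n\rceil$, and let $(m',\alpha')$ range over $\{1,\dots,\lambda\}\times\{0,1/\lambda,\dots,1\}$. Let $\mathcal U$ be the linear span of all the estimators $\hat s_{m',\alpha'}$, and let $P_{\mathcal U}$ be the projection onto it.

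Draw $K'$ uniformly from $\mathcal K=\{4\ell,\dots,5\ell-1\}$, independently of everything else. Let $\mathcal V$ be the list of maps $V(X^{[K']};P,m',\alpha',\tau)$ with $P\in\{P_0,P_{\mathcal U}\}$ and $\tau\in\{e^{-1},\dots,e^{-\lambda}\}$. Define
$$\mathcal A(V,z)^2=\frac1\ell\sum_{k\in\mathcal K}\|Vz^{[k]}\|^2,$$
$$\mathcal C=\Big\{f\in C[0,1]:\ \big\|V(Y-f(X))^{[K']}\big\|\le\lambda^2\mathcal A\big(V,Y-f(X)\big)\ \text{ for all }V\in\mathcal V\Big\}.$$
Thus the noise level is calibrated by shifting the residuals against the design, as in the shift test of Harris [10].

Take the largest $m'\le\lambda$ for which $\mathcal C$ contains a function $\tilde s$ with $\|\tilde s\|_{m'}\le\lambda$, and choose such an $\tilde s$ measurably. Take $\tilde s=0$ if there is none. The estimator is
$$\hat s=P_{\mathcal U}\tilde s.$$
Choosing a smooth element of a confidence set and aggregating over a linear span are both classical devices; see Nemirovski [15].

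**Theorem 2.** *Suppose that M1 holds, the design is $\beta$-mixing, the errors are independent of the design, and $\|s\|_m\le R$.*

*(i) Under M2, $\|\hat s-P_0s\|^2=O_P(\rho_n(\log n)^C)$ for a constant $C$.*

*(ii) If $b>1/(2m)$ and $\|I_W\|_{L^p}=O_P(1)$ for some finite $p\ge1$ with $p>1/b$, then*
$$\|\hat s-P_0s\|^2=O_P(n^{-2m/(2m+1)}).$$

*The bounds are uniform when the constants and the bound on $\|I_W\|_{L^p}$ are fixed and $(\beta_k)$ is dominated by a fixed null sequence.*

**Remark 3.** If $b>1$, one can take $p=1$, and the condition on the errors in (ii) becomes $n^{-1}\sum W_t^2=O_P(1)$. For centered Gaussian errors satisfying M2, the condition holds whenever $\alpha+b>1$. Indeed, $EI_W^p\le C_p(EI_W)^p$, and M2 bounds $EI_W$ in $L^p$ for $p<1/(1-\alpha)$.

The next theorem determines the cost of adaptation in the second phase. It does not assume mixing.

**Theorem 3.** *Consider the classes of Theorem 1(i).*

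*(i) Let $\alpha$ be known and let $a_n\to\infty$. There is an estimator, depending only on $\alpha$ and $a_n$, whose squared error is uniformly $O_P(a_n\rho_n)$ for every $(m,b)$ at which exactly one term attains the minimum in (3).*

*(ii) Suppose that the second term attains the minimum in (3) at smoothness $m$. Then no estimator has squared error uniformly $O_P(\rho_n)$ both for smoothness $m$ and for smoothness $m+1$, each with its own $\rho_n$. This remains true for designs with $\beta_k\le Bk^{-b}$ and centered stationary Gaussian errors.*

The proofs of Theorems 2 and 3 are given in Sections 5.5 and 5.6.

**Remark 4.** Suppose, in addition to the assumptions of Theorem 2, that the errors are centered and stationary with spectral measure at most $\sigma^2|\Omega|^\alpha$. Compute $\hat s$ from the first half of the sample, and add to it the mean of $Y_t-\hat s(X_t)$ over the last quarter.

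By $\beta$-mixing, the design on that quarter may be taken independent of $\hat s$. The mean of $(P_0s-\hat s)(X_t)$ then has conditional second moment at most $\|P_0s-\hat s\|^2/c_0$. The mean of the errors has variance $O(n^{-\alpha})$. Hence $s$ itself is estimated with an additional squared error $O_P(n^{-\alpha})$, a term that already occurs for i.i.d. designs [19]. For stationary data in the setting of [11] we have $\alpha=1$, so the factor $a_n(\log n)^{1+\gamma_0}$ is removed from the rate in probability.

## 4 Conclusion

The minimax rate in (1) has three phases, determined by the mixing exponent of the design and the spectral concentration of the errors. For $\beta$-mixing designs with $b>1$, the errors may be arbitrary subject to a mean-square bound, and the independent-data rate for $s-\int s$ is attained with no prior knowledge. For $b<1$ and such errors, the rate is slower, and an arbitrarily slowly divergent factor is both necessary and sufficient for adaptation.

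All bounds are in probability, and we make no claim about computational cost. The logarithmic factors on the phase boundaries, and the exact cost of adaptation outside the cases covered by Theorems 2(ii) and 3, remain open.

## 5 Proofs

Throughout, $n$ is large. The letters $c,C,\gamma$ denote positive constants that may change from line to line. The Euclidean norm of a sequence $y$ is $|y|$.

### 5.1 Proof of Theorem 1(i)

For an integer $D\ge1$, divide $[0,1]$ into equal cells $\Delta_1,\dots,\Delta_D$. Let $\Pi$ denote averaging over cells, and put $\|s\|_*^2=\|s\|^2+D^{-2}\|s'\|^2$. By the Cauchy–Schwarz inequality,
$$\sum_j(\operatorname{osc}_{\Delta_j}s)^2\le D^{-1}\|s'\|^2, \tag{4}$$
and therefore
$$\|s\|^2\le\frac1D\sum_j\sup_{\Delta_j}s^2\le\frac2D\sum_j\inf_{\Delta_j}s^2+2D^{-2}\|s'\|^2\le2\|s\|_*^2. \tag{5}$$
In particular, $\|s\|_\infty^2\le2D\|s\|_*^2$. The Sobolev interpolation inequality gives, for every $\epsilon>0$,
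$$D^{-2}\|s'\|^2\le\epsilon\|P_0s\|^2+C_\epsilon D^{-2m}\|s\|_m^2. \tag{6}$$

Fix a $C^\infty$ function $\kappa$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $\kappa_t=\kappa(t/\ell)$, and call $t$ *central* if $\ell/4\le t\le3\ell/4$. For every $r$ and $|\omega|\le1/2$,
$$|\hat\kappa(\omega)|\le C_rn(1+n|\omega|)^{-r}. \tag{7}$$
Define
$$Q_\Omega(s)=\frac1n\int_{\Omega^c}|\hat z|^2,\qquad z_t=\kappa_ts(X_t).$$
We say that the window $X^{[0]}$ has property $S(k,u,A)$ if there is a subspace of $W_2^m$ of codimension at most $k$ on which
$$\|P_0s\|^2\le A\,Q_\Omega(s)+CD^{-2m}\|s\|_m^2\qquad\text{for all }|\Omega|\le u.$$
Here $C$ is a fixed, sufficiently large constant. The theorem rests on two lemmas.

**Lemma 1.** *Suppose that M1 holds.*

*(i) Let $L,D$ be positive integers with $M=n/(LD)\ge(\log n)^8$, and put $G=\log n/\log M$. There is a non-negative integer random variable $k_L$ with $Ek_L\le CDL^{-b}$ such that, with probability at least $1-1/n$, property $S(k_L,c/(G^4L),C)$ holds and*
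$$\frac1n\sum_{t=1}^ns(X_t)^2\le C(1+k_L)\|s\|_*^2\quad\text{for all }s. \tag{8}$$

*(ii) For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for $D=\lfloor c_\epsilon n^{b/(1+b)}\rfloor$ and any fixed $\gamma>0$, property $S(0,n^{-\gamma}D/n,n^\gamma)$ holds with probability at least $1-\epsilon$.*

**Lemma 2.** *Suppose that $S(k_j,u_j,A_j)$ holds for $0\le j\le J$, with a common $D$ and with $k_J=0$. Put $k_{-1}=D$ and*
$$w_j=A_j(u_j^{\alpha-1}+\tau/u_j)/n.$$
*Then, for $P=P_0$,*
$$\inf_V\mathcal R(V)\le C\Big(D^{-2m}+\sum_{j=0}^Jk_{j-1}w_j\Big).$$
*For every projection $P$ onto a $d$-dimensional space of functions of mean zero, $\inf_V\mathcal R(V)\le Cd(D^{-2m}+w_J)$.*

The lemmas are proved in Sections 5.2 and 5.3.

By stationarity, $X^{[K]}$ has the law of $X^{[0]}$ and is independent of $(K,W)$. Hence (2) and M2 give
$$E\big[\|\hat s_{m,\alpha}-P_0s\|^2\mid X^{[K]}\big]\le(2R^2+14\sigma^2)\,\mathcal R^*. \tag{9}$$
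It therefore suffices to bound $\mathcal R^*$. We apply Lemma 1(i) with $L=2^j$ and write $k_j$ for the corresponding variable.

*A bound valid in all cases.* Take $D=\lfloor n^\delta\lambda^{-9}\rfloor$, and let $2^J$ be the least power of two exceeding $(D\lambda)^{1/b}$. Since $\delta(1+1/b)\le1$, Lemma 1(i) applies for all $j\le J$. With probability tending to one, $k_J=0$ and $k_j\le\lambda^2D2^{-jb}$ for all $j\le J$. As $G\le\lambda$, Lemma 2 gives, for every $\tau$,
$$\mathcal R^*\le CD^{-2m}+\frac{\lambda^C}n\Big\{\max(D,D^{(1-\alpha)/b})+\tau\max(D,D^{1/b})\Big\}\le\lambda^{C_1}\rho_n+n^{-\gamma}\tau, \tag{10}$$
where $C_1$ is a constant. Taking $\tau=0$ proves the bound with a logarithmic factor.

*The first or the second term is the unique minimum.* Take $D=\lfloor n^\delta\rfloor$ and $2^J\asymp(D/\epsilon)^{1/b}$. Now $\delta(1+1/b)<1$, so $M\ge n^\gamma$ and $G$ is bounded. We have $\Pr(k_J\ne0)\le C\epsilon$ and
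$$E\sum_{j\le J}k_{j-1}w_j\le\frac{CD}n\sum_{j\le J}2^{j(1-\alpha-b)}\le C_\epsilon\rho_n,$$
because $\alpha+b\ne1$. Thus $\mathcal R^*=O_P(\rho_n)$.

*The third term is the unique minimum.* Take $D$ from Lemma 1(ii). Use Lemma 1(i) for all $2^j\le n/(D\log^8n)$, and use Lemma 1(ii) for one further level $J$. With probability at least $1-2\epsilon$, all the properties hold and $k_j\le\lambda^2D2^{-jb}$ for $j<J$. Since $n/D\asymp D^{1/b}$, the sum in Lemma 2 is at most
$$\lambda^Cn^{2\gamma-1}\max(D,D^{(1-\alpha)/b}).$$
This is $o(\rho_n)$ for small $\gamma$, while $D^{-2m}\le C_\epsilon\rho_n$. The proof of Theorem 1(i) is complete.

We note for later use that these bounds persist when the estimator is built with any $\alpha'\in(\alpha-1/\lambda,\alpha]$, $\alpha'\ge0$. Indeed, M2 also holds with $\alpha'$, and $u^{\alpha'-1}\le eu^{\alpha-1}$ for $u\ge1/n$.

### 5.2 Proof of Lemma 1

We first extract independent observations from the design, by a variant of Berbee's coupling [3].

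Fix a lag $L$, and attach independent auxiliary randomness to each time. Let $\mathcal H_t$ be generated by the design and this randomness up to time $t$. Given $\mathcal H_{t-L}$, couple $X_t$ maximally with a variable $\tilde X_t$ whose density $g$ is the time shift of $g_L$ in M1. Mark the time $t$ with probability $c_0/g(\tilde X_t)$. Put $Z_t=\tilde X_t$ if $t$ is marked and $Z_t=\dagger$ otherwise. All functions are taken to vanish at $\dagger$.

The variable $Z_t$ is independent of $\mathcal H_{t-L}$ and has density $c_0$ on $[0,1]$. Hence the $Z_t$ are i.i.d. along each residue class modulo $L$. Call $t$ *corrupted* if $\tilde X_t\ne X_t$. This has probability at most $BL^{-b}$. Let $N_L$ be the number of corrupted times in $\{1,\dots,n\}$.

**Lemma 3.** *Let $L,D,M,G$ be as in Lemma 1(i), and let $0<\eta<1$. With probability at least $1-1/n$, the following statements hold.*

*(a) Each cell contains at most $Cn/D$ of the points $\tilde X_1,\dots,\tilde X_n$.*

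*(b) Each cell contains at least $cn/D$ of the points $Z_t$ with $t$ central.*

*(c) For every $f=\Pi f$ with $\int f=0$ and every $|\Omega|\le\eta/L$, the sequence $y=(f(Z_t))_{t\le n}$ satisfies*
$$\int_\Omega|\hat y|^2\le CG^2\big(\eta^{1/2}+M^{-1/2}\log n\big)\,n\|f\|^2.$$

We use the following form of Talagrand's inequality [4, Theorem 6.10].

**Fact 1.** *If $y$ has independent coordinates, each confined to an interval of length $h$, and $\Psi$ is convex and 1-Lipschitz, then $\Pr(\Psi(y)>E\Psi(y)+x)\le e^{-x^2/(2h^2)}$.*

*Proof of Lemma 3.* Statements (a) and (b) follow from binomial tail bounds in each residue class and each cell. For (a), the conditional probability of falling in a given cell is at most $1/(c_0D)$.

For (c), first consider a single residue class, which has $N\asymp MD$ elements. Define
$$\Psi(y)=\sup_{|\Omega'|\le\eta}\Big(\int_{\Omega'}|\hat y|^2\Big)^{1/2}.$$
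This is a norm, with $\Psi(y)\le|y|$ and $\Psi(y)\le\eta^{1/4}\|\hat y\|_{L^4}$.

Let $\|f\|=1$, and rank the cells by decreasing $|f|$. Write $f=\sum_{0\le j\le2G}f_j$, where $f_j$ retains the cells with rank in $[M^{j/2},M^{(j+1)/2})$. Then $f_j$ belongs to the class $\mathcal S_j$ of step functions $g$ supported on at most $M^{(j+1)/2}$ cells, with $\|g\|\le1$ and $\|g\|_\infty^2\le DM^{-j/2}$. This class has a $1/n$-net in the supremum norm, of size at most $\exp(CM^{(j+1)/2}\log n)$.

For $g\in\mathcal S_j$, let $y^g$ have coordinates $g(Z_t)-Eg(Z_t)$ along the class. Independence gives
$$E|\hat y^g(\omega)|^4\le3N^2+4DN,$$
so $E\Psi(y^g)\le C\eta^{1/4}\sqrt N$. Apply Fact 1 with $x^2=C'NM^{-1/2}\log n$. The exponent is at least $cC'M^{(j+1)/2}\log n$, which outweighs the size of the net when $C'$ is large. Passing from $g$ to its net point changes $\Psi$ by at most $2\sqrt N/n$. Thus, with probability at least $1-n^{-3}$,
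$$\Psi(y^g)\le C\big(\eta^{1/4}+M^{-1/4}\sqrt{\log n}\big)\sqrt N\qquad\text{for all }j\text{ and all }g\in\mathcal S_j.$$
Since $Ef(Z_t)=0$, we have $f(Z)=\sum_jy^{f_j}$ on this class. So $\Psi(f(Z))$ is at most $3G$ times the last bound.

To combine the classes, write $\hat y(\omega)=\sum_{r=1}^Le^{-2\pi ir\omega}\hat y_r(L\omega)$, where $y_r$ is the subsequence on class $r$. The set $\Omega'=\{L\omega:\omega\in\Omega\}$ has measure at most $\eta$. Averaging over the translates $\omega+j/L$ removes the cross terms, so
$$\int_\Omega|\hat y|^2\le\int_{\{\omega:\,L\omega\in\Omega'\}}|\hat y|^2=\sum_r\int_{\Omega'}|\hat y_r|^2\le\sum_r\Psi(y_r)^2.$$
The proof of Lemma 3 is complete.

*Proof of Lemma 1(i).* Work on the event of Lemma 3 with $\eta=c_1G^{-4}$, where $c_1$ is a small constant. Let $\int s=0$ and $|\Omega|\le\eta/L$. Put
$$f=\Pi s,\qquad y_t=f(Z_t),\qquad z_t=\kappa_tf(\tilde X_t).$$
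By (a), $|y|$ and $|z|$ are at most $C\sqrt n\|f\|$. By (b), $\langle y,z\rangle=\sum_t\kappa_tf(Z_t)^2\ge cn\|f\|^2$. Parseval's identity gives
$$\langle y,z\rangle\le|y|\Big(\int_{\Omega^c}|\hat z|^2\Big)^{1/2}+|z|\Big(\int_\Omega|\hat y|^2\Big)^{1/2}. \tag{11}$$
By (c), the last term is at most $cn\|f\|^2/2$ when $c_1$ is small. Hence $\|f\|^2\le Cn^{-1}\int_{\Omega^c}|\hat z|^2$.

Now replace $f$ by $s$, using (a) and (4), and then replace $\tilde X$ by $X$. This gives
$$\|s\|^2\le CQ_\Omega(s)+CD^{-2}\|s'\|^2+T(s),\qquad T(s)=\frac Cn\sum_{t\le n}\big(s(X_t)-s(\tilde X_t)\big)^2.$$
On the Hilbert space $(W_2^1,\|\cdot\|_*)$, a point evaluation has squared norm at most $2D$. The quadratic form $T$ therefore has trace at most $C'DN_L/n$. Put $k_L=\lfloor2C'DN_L/n\rfloor$, so that $Ek_L\le CDL^{-b}$.

At most $k_L$ eigenvalues of $T$ are $1/2$ or larger. On the orthogonal complement of their eigenvectors, $T(s)\le\|s\|_*^2/2$. For $s$ of mean zero in this complement, we obtain
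$$\|s\|^2\le CQ_\Omega(s)+CD^{-2}\|s'\|^2. \tag{12}$$

It remains to allow a non-zero mean. Let $u=\eta/(2L)$ and $|\Omega|\le u$. Apply (12) to $P_0s$ and the set $\Omega^+=\Omega\cup[-u/2,u/2]$. By (7), for every $r$,
$$Q_{\Omega^+}(P_0s)\le2Q_\Omega(s)+C_r(nu)^{-r}\|s\|^2. \tag{13}$$
Since $nu\ge D$, inequalities (12), (13) and (6) give $S(k_L,u,C)$. Finally, (8) follows from (a), (5) and
$$\sum_ts(X_t)^2\le\sum_ts(\tilde X_t)^2+N_L\|s\|_\infty^2.$$

*Proof of Lemma 1(ii).* Let $H$ be a large constant, $L_0=\lceil Hn^{1/(1+b)}\rceil$ and $D=\lfloor H^{-2}n^{b/(1+b)}\rfloor$. We first show that, with probability at least $1-\epsilon/2$,
$$\text{each cell contains at least }n/(D\log^3n)\text{ points }X_t\text{ with }t\text{ central.} \tag{14}$$

Let $J'$ be the least integer with $2^{J'}\ge\log n$. Among the central times, place consecutive segments numbered $J',J'-1,\dots,0$ in this order, segment $j$ having length $\lfloor2^{-j}n/30\rfloor$. On segment $j$, use the coupling with lag $L_j=\lceil4^{-j}L_0\rceil$, and omit the first $L_j$ times. Each residue class then has $\asymp2^jHD$ times, and its variables $Z_t$ are independent of the design before the segment.

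Let $\mathcal B_j$ be the set of cells that receive fewer than $L_i/2$ design points in segment $i$ for every $i\ge j$. The $Z_t$ of one class miss a given cell with probability at most $e^{-cH2^j}$. A cell that they hit, but that the corresponding $X_t$ miss, accounts for a corrupted time. The expected number of corrupted times in the class is at most $CH^{-1-b}2^{(1+2b)j}$. A cell of $\mathcal B_j$ lies in $\mathcal B_{j+1}$ and is missed by at least half of the classes. Therefore
$$E|\mathcal B_j|\le2e^{-cH2^j}E|\mathcal B_{j+1}|+CH^{-1-b}2^{(1+2b)j},\qquad|\mathcal B_{J'+1}|=D.$$
For large $H$, iteration yields $E|\mathcal B_0|\le CH^{-1-b}+o(1)$. Since $L_{J'}/2\ge n/(D\log^3n)$, this proves (14) once $H$ is large enough.

Now fix $H$ and a small $\gamma_1>0$. Apply Lemma 3 with
$$D_1=D\lceil n^{\gamma_1}\rceil\text{ cells},\qquad L=\lfloor n^{1-3\gamma_1}/D\rfloor,\qquad\eta=n^{-2\gamma_1}.$$
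Then $M\asymp n^{2\gamma_1}$, $G$ is bounded, and (a) and (b) also hold for the original $D$ cells. With probability tending to one, $N_L\le n^{(1+3b)\gamma_1}n/D$.

Call one of the $D$ cells *deficient* if more than half of the central points $Z_t$ in it occur at corrupted times. By (b), there are at most $CN_LD/n$ deficient cells. By (a), they contain at most $CN_L$ of the points $X_t$.

Let $\mathcal T$ consist of the marked times and the times at which $X_t$ lies in a deficient cell. For $s$ of mean zero, put
$$y_t=1_{\mathcal T}(t)\,s(X_t),\qquad z_t=\kappa_ts(X_t).$$
By (14) and (b), each cell contains at least $n/(D\log^3n)$ points $X_t$ with $t$ central and $t\in\mathcal T$. Thus (5) gives
$$\|s\|_*^2\le2n^{-1}(\log n)^3\langle y,z\rangle+3D^{-2}\|s'\|^2. \tag{15}$$

Let $f$ be the average of $s$ over the $D_1$ cells, and write $y=f(Z)+(s-f)(Z)+y'$. The sequence $y'$ has at most $CN_L$ non-zero entries, each bounded by $2\|s\|_\infty$. Put $u=n^{-(3+6b)\gamma_1}D/n$ and let $|\Omega|\le2u$. Bound the three parts of $y$ by (c), by (a) and (4), and by the supremum of $|\hat y'|$, respectively. We obtain
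$$\int_\Omega|\hat y|^2\le C\big(n^{1-\gamma_1}\log n+n^{1-2\gamma_1}+uN_L^2D\big)\|s\|_*^2\le Cn^{1-\gamma_1}(\log n)\|s\|_*^2.$$

Next, (8) with lag $\lfloor n/(D\log^8n)\rfloor$ shows that $|y|^2,|z|^2\le n\lambda^C\|s\|_*^2$ for all $s$, with probability tending to one. Substituting (11) into (15) gives
$$\|s\|_*^2\le\lambda^C\big(\|s\|_*Q_\Omega(s)^{1/2}+n^{-\gamma_1/2}\|s\|_*^2\big)+3D^{-2}\|s'\|^2.$$
Hence $\|s\|^2\le\lambda^CQ_\Omega(s)+12D^{-2}\|s'\|^2$ for every $s$ of mean zero.

For small $\gamma_1$, we have $nu\ge D^{1/2}$ and $(3+6b)\gamma_1\le\gamma$. Inequalities (13) and (6) then give the assertion. The proof of Lemma 1 is complete.

### 5.3 Proof of Lemma 2

We use the minimax theorem of Fan [9].

**Fact 2.** *Let a real function be convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then its min-sup equals its sup-min.*

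Write $x=X^{[0]}$. Let $\Sigma=\sum_iq_i\,e_i\otimes e_i$ be a finite-rank operator on $W_2^m$, with $e_i$ orthonormal, $q_1\ge q_2\ge\dots>0$ and $\sum q_i\le1$. For $f\in\mathcal F_{\alpha,\tau}$, put
$$\Lambda(V;\Sigma,f)=\sum_iq_i\|Ve_i(x)-Pe_i\|^2+\mathcal N(V,f+1).$$
Then $\mathcal R(V)\le\sup_{\Sigma,f}\Lambda$, and $\Lambda$ is convex and continuous in $V$ and affine in $(\Sigma,f)$.

For fixed $(\Sigma,f)$, the minimizer in $V$ satisfies $\mathcal N(V,1)\le\Lambda(0;\Sigma,f)\le1$. It thus lies in the Hilbert–Schmidt unit ball, which is weakly compact. By Fact 2, it suffices to bound $\min_V\Lambda$ for each fixed $(\Sigma,f)$. We may take $f$ even.

Let $\Gamma$ be the Toeplitz matrix with symbol $f+1$. Then $\min_V\Lambda$ is the Bayes risk for estimating $Ps$ from $s(x)+N(0,\Gamma)$ under the prior $s\sim N(0,\Sigma)$. On the span of the $e_i$, the posterior precision is the form
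$$\mathcal P(s)=\mathcal I(s)+\sum_i\langle s,e_i\rangle_m^2/q_i,\qquad\mathcal I(s)=s(x)^T\Gamma^{-1}s(x).$$
The Bayes risk is the sum of the eigenvalues of $\|Ps\|^2$ relative to $\mathcal P$. Denote these by $\mu_1\ge\mu_2\ge\cdots$ when $P=P_0$. Extend both $(\mu_i)$ and $(q_i)$ by zeros.

We compare $Q_\Omega$ with $\mathcal I$. By (7), $\|\hat\kappa\|_{L^1}\le C$. So $\tilde f=|\hat\kappa|*(f+1)$ satisfies $\int_\Omega\tilde f\le C(|\Omega|^\alpha+\tau)$ for all $\Omega$. Consequently, the set
$$\Omega=\{\tilde f>\phi\},\qquad\phi=C(u^{\alpha-1}+\tau/u),$$
has measure at most $u$.

Let $z_t=\kappa_ts(X_t)$, define $y\in\ell^2(\mathbb Z)$ by $\hat y=\hat z1_{\Omega^c}$, and put $v_t=\kappa_ty_t$. Then $v$ is supported in the window, and
$$\langle v,s(x)\rangle=|y|^2=nQ_\Omega(s).$$
Since $\hat v=\hat\kappa*\hat y$, the Cauchy–Schwarz inequality gives
$$v^T\Gamma v=\int|\hat v|^2(f+1)\le\|\hat\kappa\|_{L^1}\int|\hat y|^2\tilde f\le C\phi|y|^2.$$
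As $\langle v,s(x)\rangle^2\le\mathcal I(s)\,v^T\Gamma v$, we conclude that $nQ_\Omega(s)\le C\phi\,\mathcal I(s)$. On the subspace supplied by $S(k_j,u_j,A_j)$, it follows that
$$\|P_0s\|^2\le Cw_j\,\mathcal I(s)+CD^{-2m}\|s\|_m^2. \tag{16}$$

If $s$ is orthogonal to $e_1,\dots,e_i$, then $\|s\|_m^2\le q_{i+1}\mathcal P(s)$. For $0\le i<D$, let $j(i)$ be the least $j$ with $k_j\le i$. Combining these orthogonality conditions with (16) imposes at most $2i$ constraints. The Courant–Fischer principle therefore gives
$$\mu_{2i+1}\le C\big(w_{j(i)}+D^{-2m}q_{i+1}\big).$$

For $i\ge D$, impose $\Pi s=0$ in place of the constraints from $S$. Then (4) and (6) give $\|P_0s\|^2\le CD^{-2m}\|s\|_m^2$, so $\mu_{2i+1}\le CD^{-2m}q_{i+1}$.

At most $k_{j-1}$ indices $i$ have $j(i)=j$. Since $\sum_i\mu_i\le2\sum_i\mu_{2i+1}$ and $\sum_iq_i\le1$, the first assertion follows. For the second, the Bayes risk is at most $d\mu_1$, and (16) with $j=J$ gives $\mu_1\le C(w_J+D^{-2m})$. The proof of Lemma 2 is complete.

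### 5.4 Proof of Theorem 1(ii)

If the first term in (3) is minimal, take an i.i.d. uniform design and Gaussian white noise. The classical lower bound [17, 18] applies, with bumps of integral zero. The other two cases use a common construction.

*The design.* Let $\nu$ be a large integer, $L=(m+2)\nu$ and $p=c_2L^{-1-b}$, where $c_2$ is small. Let $\varepsilon_t$ be Bernoulli($p$) and $U_t$ uniform on $[0,1]$, all independent. A *sweep* starts at $t$ if $\varepsilon_t=1$ and $\varepsilon_{t-1}=\dots=\varepsilon_{t-L+1}=0$. It occupies the times $t,\dots,t+L-1$, and distinct sweeps are disjoint.

Put $h=Lp(1-p)^{L-1}\asymp L^{-b}$. During a sweep that starts at $t$, set
$$X_{t+j}=h(j+U_{t+j})/L,\qquad0\le j<L.$$
At all other times, set $X_t=h+(1-h)U_t$. This design is stationary with uniform marginal.

The variable $X_t$ depends only on $U_t$ and $\varepsilon_{t-2L+2},\dots,\varepsilon_t$, so $\beta_k=0$ for $k\ge2L$. Replacing $(\varepsilon_t)_{t\le0}$ by an independent copy makes $(X_t)_{t\ge1}$ independent of the past, and changes it with probability at most $4Lp$. Hence $\beta_k\le4Lp\le Bk^{-b}$ for $k<2L$, provided $c_2$ is small.

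*The hypotheses.* Let $\psi$ be the cardinal B-spline of order $m+2$, supported on $[0,m+2]$. We test $s_0=0$ against
$$s_1(x)=\theta\,\psi\big((m+2)x/h\big),\qquad\theta=c\,h^{m-1/2}.$$
For small $c$, we have $\|s_1\|_m\le R$ and $\|P_0s_1\|^2\asymp L^{-2mb}$. The expected number of sweeps meeting $\{1,\dots,n\}$ is at most $(n+L)p$.

*The third term.* Take white noise and $L\asymp n^{1/(1+b)}$ such that $(n+L)p\le1/2$. With probability at least $1/2$, the function $s_1$ vanishes at all design points. The two data laws are then within total variation distance $1/2$, which gives the lower bound $n^{-2mb/(1+b)}$.

*The second term.* With independent standard normal variables $\xi_t,\zeta_t$, let
$$W_t=\frac\sigma2\Big(\xi_t+\nu^{-(1+\alpha)/2}\sum_{i=0}^{\nu-1}\zeta_{t-i}\Big).$$
The moving average has spectral density at most $\nu^{1-\alpha}$ and variance $\nu^{-\alpha}$. Since $\min(\nu^{1-\alpha}|\Omega|,\nu^{-\alpha})\le|\Omega|^\alpha$, Assumption M2 holds.

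Write $\psi(x)=\int_{x-1}^x\psi_0$, where $\psi_0$ is the cardinal B-spline of order $m+1$. Put $d_j=\int_{(j-1)/\nu}^{j/\nu}\psi_0$. Then
$$\psi(j/\nu)=\sum_{i=0}^{\nu-1}d_{j-i},\qquad\sum_jd_j^2\le1/\nu.$$
During a sweep, $s_1(X_{t+j})=\theta\psi(j/\nu)+O(\theta/\nu)$. Adding this signal therefore amounts to shifting $\zeta_{t+j}$ by $2\sigma^{-1}\theta\nu^{(1+\alpha)/2}d_j$ and shifting $L$ of the variables $\xi$ by $O(\theta/\nu)$. These shifts have total squared length at most $C\theta^2\nu^\alpha$, and different sweeps act on disjoint coordinates.

Let $\Pr_0$ and $\Pr_1$ be the data laws under $s_0$ and $s_1$. Conditioning on $(\varepsilon,U)$ and using the data processing inequality, we get for $L\le n$
$$\mathrm{KL}({\Pr}_1,{\Pr}_0)\le C(n+L)p\,\theta^2\nu^\alpha\le CnL^{\alpha-1-2mb}. \tag{17}$$
When the second term is minimal, $1-\alpha+2mb\ge1+b$, so we may take $L\asymp n^{1/(1-\alpha+2mb)}$. The divergence is then bounded and $\|P_0s_1\|^2\asymp\rho_n$. The two-point bound [18, Theorem 2.2] completes the proof.

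### 5.5 Proof of Theorem 2

The estimator uses only the times $t\le2\ell$ and $4\ell<t\le6\ell$. At a total variation cost $\beta_{2\ell}\to0$, we may assume that the design is independent across these two parts.

For (ii), we also condition on $W$. We may thus take $W$ deterministic with $\|I_W\|_{L^p}\le\sigma^2$. By Hölder's inequality, M2 then holds with $\alpha=1-1/p$. The hypotheses of (ii) make the first term in (3) the unique minimum.

Given $W$, $\mathcal U$ and $X^{[K']}$, the offset $K'$ is uniform on $\mathcal K$. By Markov's inequality, $s$ violates any one constraint in $\mathcal C$ with probability at most $\lambda^{-4}$. There are at most $4\lambda^3$ constraints. So, with probability tending to one, both $s$ and $\tilde s$ lie in $\mathcal C$, and $g=s-\tilde s$ satisfies $\|g\|_m\le2\lambda$.

Let $\alpha'$ be the largest grid point not exceeding $\alpha$. With $C_1$ as in (10), choose $\tau$ in the grid so that
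$$\lambda^{C_1+5}\rho_n\le\tau\le e\lambda^{C_1+5}\rho_n.$$
Let $V=V(X^{[K']};P,m,\alpha',\tau)$, where $P=P_0$, or possibly $P=P_{\mathcal U}$ in case (ii). In either case, $\mathcal A(V,W)^2\le\lambda\mathcal R^*$ with probability tending to one. For $P=P_0$, this follows from (2), M2 and the independence of $V$ and $W$. In case (ii), it follows from (2) and the fact that $W$ is deterministic.

Since $Y-s(X)=W$ and $Y-\tilde s(X)=W+g(X)$, the two memberships in $\mathcal C$ give
$$\|Pg\|\le2\lambda\sqrt{\mathcal R^*}+\|Vg(X)^{[K']}\|\le2\lambda\sqrt{\mathcal R^*}+\lambda^2\big\{2\mathcal A(V,W)+\mathcal A(V,g(X))\big\}.$$

To bound the last term, split $g$ into its mean and $P_0g$. Because $P1=0$, we have $\|V1\|^2\le\mathcal R^*$, so the mean contributes at most $2\lambda\sqrt{\mathcal R^*}$. Every non-negative function of integral $\tau$ belongs to $\mathcal F_{\alpha',\tau}$. Hence (2) gives
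$$\mathcal A\big(V,(P_0g)(X)\big)^2\le\frac{7\mathcal R^*}{\tau n}\sum_{4\ell<t\le6\ell}(P_0g)(X_t)^2.$$
Apply (8) with the $D$ and $L=2^J$ used for (10), and then apply (6). With probability tending to one, we obtain
$$\|Pg\|^2\le C\lambda^6\mathcal R^*+C\lambda^4\frac{\mathcal R^*}\tau\big(\|P_0g\|^2+\lambda^2D^{-2m}\big). \tag{18}$$

For $P=P_0$, (10) gives $\mathcal R^*/\tau\le2\lambda^{-5}$. The term $\|P_0g\|^2$ on the right of (18) can therefore be absorbed, and $\|P_0g\|^2\le\lambda^C\rho_n$. Now
$$\|\hat s-P_0s\|^2=\operatorname{dist}(P_0s,\mathcal U)^2+\|P_{\mathcal U}g\|^2. \tag{19}$$
Since $\hat s_{m,\alpha'}\in\mathcal U$, the first term obeys the bound of Theorem 1(i). The second is at most $\|P_0g\|^2$. This proves (i).

For (ii), apply Lemma 1(i) with $D'=\lfloor n^{\delta+\gamma}\rfloor$ cells and $L=\lceil(D'\lambda)^{1/b}\rceil$. Here $\delta(1+1/b)<1$, $(1-\alpha)/b<1$ and $\rho_n=n^{\delta-1}$. For small $\gamma$, it follows that
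$$LD'\le n^{1-\gamma},\qquad L^{1-\alpha}/n\le n^{-\gamma}\rho_n.$$
Moreover, $k_L=0$ with probability tending to one.

Since $\dim\mathcal U\le2\lambda^2$, the second part of Lemma 2 with $J=0$ gives $\mathcal R^*\le\lambda^Cn^{-\gamma}\rho_n$ for $P=P_{\mathcal U}$. Then (18) and the bound on $\|P_0g\|$ yield $\|P_{\mathcal U}g\|^2=o_P(\rho_n)$. The first term of (19) is $O_P(\rho_n)$, and the proof of Theorem 2 is complete.

### 5.6 Proof of Theorem 3

For (i), we use Lepski's method [14]. Let $\mathcal R_j^*$ be the value of $\mathcal R^*$ associated with $\hat s_{j,\alpha}$. It is observable and non-increasing in $j$. Let $\hat m$ be the largest $m'\le\lambda$ such that
$$\|\hat s_{m',\alpha}-\hat s_{j,\alpha}\|^2\le a_n\mathcal R_j^*\qquad\text{for all }j\le m'.$$
If $\|s\|_m\le R$, then (9) applies to every $j\le m$. Hence $\Pr(\hat m<m)\le Cm/a_n$. On the event $\hat m\ge m$,
$$\|\hat s_{\hat m,\alpha}-P_0s\|^2\le2a_n\mathcal R_m^*+2\|\hat s_{m,\alpha}-P_0s\|^2,$$
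which is $O_P(a_n\rho_n)$ by Section 5.1.

For (ii), we use a constrained-risk argument of the kind in [5, 14]. The hypothesis forces $\alpha<1$, so the rate for smoothness $m+1$ is $o(\rho_n)$, where $\rho_n$ refers to $m$. Suppose that an estimator $\check s$ attains the faster rate uniformly.

Fix a small $\epsilon>0$, and use the construction for the second term in Section 5.4 with $L\sim\epsilon n^{1/(1-\alpha+2mb)}$. The event $F=\{\|\check s\|^2>\rho_n\}$ has $\Pr_0(F)\to0$. By (17),
$${\Pr}_1(F)\log\frac1{{\Pr}_0(F)}\le\mathrm{KL}({\Pr}_1,{\Pr}_0)+\log2\le C_\epsilon,$$
so $\Pr_1(F)\to0$ as well.

On the other hand, $\|P_0s_1\|^2\ge c\,\epsilon^{-2mb}\rho_n$, with $c$ independent of $\epsilon$. Under $s_1$, the squared error therefore exceeds $c\,\epsilon^{-2mb}\rho_n/4$ with probability tending to one. Since $\epsilon$ is arbitrarily small, the error is not uniformly $O_P(\rho_n)$. The proof of Theorem 3 is complete.

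### 5.7 Verification of Assumption M1 for Gaussian designs

Let $X_t=\Phi(\xi_t)$, where $\Phi$ is the standard normal distribution function and $\xi_t=\sum_{j\ge0}\varphi_j\zeta_{t-j}$ with i.i.d. standard normal $\zeta_t$. Suppose that $\sum\varphi_j^2=1$ and $\sum_{j\ge k}\varphi_j^2=O(k^{-\gamma})$ for some $\gamma>0$.

Given the design up to time $0$, the variable $\xi_k$ is $N(\mu,1-v)$, where $\mu\sim N(0,v)$ and $v=O(k^{-\gamma})$. The logarithm of the conditional density of $X_k$ at $\Phi(x)$ is
$$-\tfrac12\log(1-v)+\frac{2\mu x-\mu^2-vx^2}{2(1-v)}.$$
For a small constant $c$ and large $k$, this density lies in $[3/4,4/3]$ whenever $|\mu|\le cv^{1/4}$ and $|x|\le cv^{-1/4}$.

Replace the density by $1$ when either inequality fails, and renormalize. The resulting $g_k$ lies in $[1/2,2]$. By Gaussian tail bounds, its expected total variation distance from the conditional law is at most $C\exp(-ck^{\gamma/2})$. For the finitely many remaining $k$, take $g_k=1$. Thus M1 holds for every $b$.
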